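# On the Cost of Not Oscillating (and of Finding Only Local Nash Equilibria) in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar, Jordan and Sastry designed local symplectic surgery with three goals: attraction to local Nash equilibria only, no oscillation near equilibria, and iterations that cost a few Jacobian-vector products. We determine how fast a stationary algorithm with these goals can be. At equilibria of condition number $\kappa$, the extragradient method needs order $\kappa$ iterations per digit of accuracy. We show that a real spectrum forces order $\kappa^2$, with any amount of memory. If the algorithm is also memoryless and attracted only to Nash equilibria, the optimal order is $\kappa^3$. If eigenvalues may leave the real axis by an angle $\theta<\pi/2$, the optimal order is $\kappa^{2-2\theta/\pi}$, and every exponent below $2$ requires logarithmic memory. The bounds with memory are attained by an explicit algorithm whose linearly stable fixed points are exactly the differential Nash equilibria, without the nondegeneracy assumptions of earlier work.

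## 1 Introduction

Gradient dynamics in games tend to rotate around their equilibria, and this rotation is widely blamed for the slow training of adversarial models. Consensus optimization (Mescheder et al., 2017) and the symplectic gradient adjustment (Balduzzi et al., 2018) spend a few Jacobian-vector products per iteration to reduce it.

Mazumdar, Jordan and Sastry (2019) went further. They constructed a differential equation whose linearization at an equilibrium has only real eigenvalues, and whose linearly stable points are exactly the differential Nash equilibria. The equation contains a matrix inverse. Their algorithm, local symplectic surgery (LSS), avoids the inverse by running an auxiliary vector on a second timescale. Gupta et al. (2024) later obtained both spectral properties in discrete time, with a local linear rate, but again by inverting a matrix. Each paper makes an assumption to exclude spurious fixed points. Adolphs et al. (2019) reject non-Nash points in a different way, using extreme eigenvectors of the Hessian blocks.

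These works leave open what the two properties cost when iterations must be cheap. Known lower bounds place no constraint on oscillation, and give order $\kappa$ iterations per digit at condition number $\kappa$ (Ibrahim et al., 2020; Azizian et al., 2020; Zhang et al., 2022; see Shugart and Altschuler, 2025, for sharper results on quadratic games). The extragradient method attains this order.

We show that suppressing oscillation has a polynomial cost, and we find its exponent. Call an algorithm $\theta$-damped if the eigenvalues of its update field at Nash equilibria lie within angle $\theta$ of the positive real axis. For fixed $\theta<\pi/2$ and a fixed number $m\ge6$ of gradients and Jacobian-vector products per iteration, the results are as follows.

| Requirements | Optimal iterations per digit |
|---|---|
| None (known) | $\Theta(\kappa)$ |
| $\theta$-damped, Nash-only or not, any memory | $\Theta(\kappa^{2-2\theta/\pi})$ |
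| $\theta$-damped, Nash-only or not, bounded memory (two extra vectors suffice) | $\Theta(\kappa^2)$ |
| $\theta$-damped, Nash-only, no memory | $\Theta(\kappa^3)$ |

Simultaneous gradient descent (simGD) already achieves order $\kappa^2$. Thus, in the worst case, a cheap stationary algorithm that eliminates oscillation improves on simGD by at most a constant factor. The last two rows show that auxiliary variables, like those of LSS, are needed for such an algorithm even to match simGD while rejecting non-Nash points.

Our model extends the stationary algorithms of Arjevani et al. (2016). Complex analysis was used for rate bounds by Azizian et al. (2020) and Golowich et al. (2020), and for the related gain margin problem by Tannenbaum (1980). Our algorithm uses the constant-phase loop shape of Bode (1945), in the rational form of Oustaloup et al. (2000). Lucas et al. (2019) proposed damping oscillations in minimization with several momentum vectors.

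Section 2 defines the class of algorithms. Section 3 proves the lower bounds that allow memory, and Section 4 treats memoryless algorithms. Section 5 constructs the matching algorithm, and Section 6 works out LSS on a two-dimensional example.

## 2 Preliminaries

One player minimizes $f(x,y)$ over $x\in\mathbb R^{d_x}$ and the other maximizes it over $y\in\mathbb R^{d_y}$, where $d_x,d_y\ge1$. Write $z=(x,y)\in\mathbb R^d$ and
$$\omega=\begin{bmatrix}D_xf\\-D_yf\end{bmatrix},\qquad J=D\omega,\qquad S=\frac{J+J^T}{2}=\begin{bmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{bmatrix}.$$
A point is *critical* if $\omega=0$. It is a *differential Nash equilibrium* (DNE) if also $S\succ0$. We scale payoffs so that $\|J\|\le1$.

The lower bounds use only quadratic games, for which $\omega(z)=Jz$. We identify such a game with its matrix $J$. For $\kappa\ge2$ and $\mu=1/\kappa$, define the sets of quadratic games
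$$\mathcal N=\{J:\|J\|\le1,\ S\succ0\},\qquad \mathcal N_\kappa=\{J:\|J\|\le1,\ S\succeq\mu I\}.$$
Since $z^TJz=z^TSz$, every $J\in\mathcal N$ is invertible, and $J^TJ\succeq\mu^2I$ on $\mathcal N_\kappa$.

**Definition 1.** A *stationary algorithm with $m$ calls* has a state $w=(z,u)\in\mathbb R^d\times\mathbb R^{N-d}$ and an update
$$w_{n+1}=w_n-h(w_n),\qquad h(w)=H(w,o_1,\dots,o_m).$$
The $i$th call forms a query $\xi_i=Q_i(w,o_1,\dots,o_{i-1})\in\mathbb R^d$. According to its fixed type, it returns a gradient $o_i=\omega(\xi_i)$ or a product $o_i=J\xi_i$ or $o_i=J^T\xi_i$. In a product, $J$ is evaluated at a point computed in the same manner as the query. The maps $H,Q_i$ are $C^1$ and independent of $f$, but may depend on $\kappa$ and the dimensions. The algorithm is *memoryless* if $N=d$.

**Assumption 1 (Rest at critical points).** If $u=0$ and all earlier answers vanish, then a gradient query is $\xi_i=z$ and a product query is $\xi_i=0$. If $u=0$ and all answers vanish, then $h=0$.

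All algorithms below are stationary and satisfy Assumption 1. The players may exchange any information, and the maps need not be linear or respect any symmetry.

A fixed point is *linearly stable* if every eigenvalue $\nu$ of $Dh$ there satisfies $|1-\nu|<1$. Let $G(J)=Dh(0)$ in the quadratic game $J$. Let $\rho$ denote spectral radius, and put $\Sigma_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$.

**Definition 2.** The *gap* of an algorithm is
$$\delta=\delta(\kappa)=1-\max_{J\in\mathcal N_\kappa}\rho(I-G(J)).$$
The algorithm is *$\theta$-damped* on a set of games if $\operatorname{spec}G(J)\subset\Sigma_\theta$ for every $J$ in that set. It is *Nash-only* if, for quadratic games with $\|J\|\le1$, the origin is linearly stable exactly when $S\succ0$.

Asymptotically, the slowest mode takes order $1/\delta$ iterations per digit of accuracy. When $\delta>0$, being $0$-damped on $\mathcal N_\kappa$ is the same as having real spectrum there. Under the flow $\dot w=-h(w)$, a $\theta$-damped mode turns through at most $\tan\theta$ radians while shrinking by a factor $e$.

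### 2.1 Gradient-based algorithms in zero-sum games

The model includes simGD, extragradient, optimistic and momentum methods, consensus optimization, and the symplectic gradient adjustment, all with constant parameters. Past iterates are stored as differences from $z$. It includes LSS with constant step sizes, as run in the experiments of Mazumdar et al., with $m=4$ and $N=2d$. It excludes their limiting equation, which requires an inverse.

Two algorithms serve as reference points. With step size $\mu$, simGD has $\|I-\mu J\|^2\le1-\mu^2$ on $\mathcal N_\kappa$, so $\delta\ge\kappa^{-2}/2$. Hamiltonian descent, $h=J^T\omega$ (Mescheder et al., 2017; Balduzzi et al., 2018), has real spectrum and $\delta=\kappa^{-2}$, but it is attracted to every nondegenerate critical point.

The next lemma contains everything we need from the model.

**Lemma 3.** For an algorithm with $m$ calls:

1. The entries of $G(J)$ are real polynomials of degree at most $m$ in the entries of $J$.
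2. There is a polynomial matrix $M$ such that $G(J)(z,0)=M(J)Jz$. This identity also holds for complex $J$ and $z$.
3. If $K$ has rank two, then $\det(sI+G(J+\beta K))$ has degree at most $2m$ in $\beta$.

**Proof.** At $w=0$, all queries and answers vanish in every quadratic game. The linearized equations are therefore
$$h=G_0w+G_1o,\qquad \xi=G_2o+G_3w,\qquad o=\mathbf J\xi,$$
with $G_0,\dots,G_3$ independent of $J$. Here $\mathbf J$ is block diagonal with $m$ blocks equal to $J$ or $J^T$, and $G_2$ is strictly block lower triangular. Hence
$$G(J)=G_0+G_1\sum_{j=0}^{m-1}(\mathbf JG_2)^j\,\mathbf JG_3,$$
which gives the first claim. By Assumption 1, $G_0(z,0)=0$ and each block of $\mathbf JG_3(z,0)$ is $Jz$ or $0$. This gives the second.

Since $\det(I-\mathbf JG_2)=1$, a Schur complement gives
$$\det(sI+G(J))=\det\begin{bmatrix}sI+G_0&-G_1\\ \mathbf JG_3&I-\mathbf JG_2\end{bmatrix}.$$
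Replacing $J$ by $J+\beta K$ adds $\beta$ times a matrix of rank at most $2m$. This gives the third. ∎

## 3 Constructing the hard games

Consider the games
$$f_\beta(x,y)=\frac\mu2\left(\|x\|^2-\|y\|^2\right)+\beta x_1y_1,\qquad \beta\in E=[-\ell,\ell],\quad \ell=\sqrt{1-\mu^2}.$$
Their matrices are $J_\beta=\mu I+\beta K\in\mathcal N_\kappa$, where $K$ is antisymmetric of rank two, with nonzero eigenvalues $\pm i$. Write $G_\beta=G(J_\beta)$. The matrix $J_{i\mu}$ is singular, so Lemma 3 gives
$$0\in\operatorname{spec}G_{i\mu}.\tag{1}$$
Thus an eigenvalue must reach zero when $\beta$ moves a distance $\mu$ away from $E$. Confining the spectrum to a narrow sector for $\beta\in E$ limits how far it can travel.

**Theorem 4.** Suppose an algorithm with $m$ calls and any amount of memory is $\theta$-damped on $\mathcal N_\kappa$, where $0\le\theta\le\pi/2$. Then
$$\delta\le\left(\frac{21m}{\kappa}\right)^{2-2\theta/\pi}.\tag{2}$$
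If $\theta=0$, then
$$\delta\le1-\frac1{\cosh(m\operatorname{artanh}(1/\kappa))},\tag{3}$$
and (3) is attained for every even $m$.

**Proof.** We may assume $\delta>0$. The facts about subharmonic functions that we use are listed in Appendix B.

*A comparison principle.* Let $V\ge0$ be continuous and subharmonic on $\mathbb C$, with $V(\nu)\le c\log^+|\nu|+O(1)$. Suppose $V$ vanishes on $\operatorname{spec}G_\beta$ for all $\beta\in E$. We claim that
$$V(0)\le cm\operatorname{artanh}\mu.\tag{4}$$
Following the idea of Vesentini (1968), set
$$U(\beta)=\max\{V(\nu):\nu\in\operatorname{spec}G_\beta\},\qquad\beta\in\mathbb C.$$
This function is continuous. Outside a finite set the eigenvalues are locally holomorphic in $\beta$. Hence $U$ is subharmonic outside that set, and therefore everywhere. It vanishes on $E$, and Lemma 3 gives $U(\beta)\le cm\log^+|\beta|+O(1)$.

Let $g_E$ be the Green function of the complement of $E$. Then $U-cm\,g_E$ is subharmonic and bounded above off $E$, and tends to zero on $E$. It is therefore nonpositive. By (1),
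$$V(0)\le U(i\mu)\le cm\,g_E(i\mu)=cm\log\frac{1+\mu}{\ell}=cm\operatorname{artanh}\mu.$$

*The sector bound.* Put $\alpha=\pi/(2\pi-2\theta)\in[1/2,1]$. Define $V_0=0$ on $\Sigma_\theta$ and $V_0(\nu)=\operatorname{Re}\,(-\nu)^\alpha$ elsewhere, using the principal branch. This function is continuous, nonnegative, and harmonic where it is positive, so it is subharmonic. Let $V_1$ be obtained by replacing $V_0$ on the disc $|\nu|<\delta$ by its Poisson integral. Set
$$V(\nu)=\begin{cases}\max\{V_1(\nu),\,6\log(|\nu|/2)\},&|\nu|\le4,\\ 6\log(|\nu|/2),&|\nu|>4.\end{cases}$$
On $|\nu|=4$ we have $V_1\le4<6\log2$, so $V$ is continuous and subharmonic.

For $\beta\in E$, every eigenvalue of $G_\beta$ lies in $\Sigma_\theta$ and satisfies $\delta\le|\nu|\le2$. So $V$ vanishes at these eigenvalues. Also,
$$V(0)=\frac{\delta^\alpha}{2\pi}\int_{-(\pi-\theta)}^{\pi-\theta}\cos(\alpha\phi)\,d\phi=\frac{\delta^\alpha}{\pi\alpha}.$$
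Since $\operatorname{artanh}\mu\le1.1\mu$ for $\mu\le1/2$, inequality (4) with $c=6$ gives $\delta^\alpha\le21m\mu$. This is (2).

*Real spectrum.* Take any $r\in(1-\delta,1)$, and let $V$ be the Green function of the complement of $[1-r,1+r]$. Then $c=1$ and $V(0)=\operatorname{arccosh}(1/r)$. Applying (4) and letting $r\downarrow1-\delta$ gives (3).

*Attainment.* Let $m=2k$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$P(\lambda)=T_k\left(\frac{1+\mu^2-2\lambda}{1-\mu^2}\right).\tag{5}$$
Then $|P|\le1$ on $[\mu^2,1]$ and $P(0)=\cosh(2k\operatorname{artanh}\mu)$. Write $1-P(\lambda)/P(0)=\lambda R(\lambda)$, where $R$ has degree $k-1$. The field $h=R(J^TJ)J^T\omega$ uses $2k$ calls. Its iteration matrix $I-G(J)=P(J^TJ)/P(0)$ is symmetric and has norm at most $1/P(0)$ on $\mathcal N_\kappa$. ∎

The Euler discretization of the limiting equation of Mazumdar et al., with unit step, has $G(J)=S$ and gap $1/\kappa$. By Theorem 4, keeping both this gap and a real spectrum takes $\Omega(\sqrt\kappa)$ calls per iteration.

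The theorem cannot be evaded by confining oscillations to the auxiliary variables. Let $\Pi(z,u)=z$. Let $\chi(\nu,\beta)$ be the monic polynomial of least degree over $\mathbb R(\beta)$ with $\Pi\chi(G_\beta,\beta)=0$. It divides the characteristic polynomial, so by Gauss's lemma its coefficients are polynomials in $\beta$. For all but finitely many $\beta$, its roots are exactly the modes that can appear in $z_n$ under the linearized iteration. Applying the defining identity to $(z,0)$, with $z\ne0$ and $J_{i\mu}z=0$, gives $\chi(0,i\mu)=0$. The proof therefore applies with the roots of $\chi$ in place of the spectrum.

### 3.1 Algorithms with bounded memory

For $\theta>0$, Theorem 4 allows exponents below $2$. We now show that reaching any of them requires memory that grows with $\kappa$.

**Theorem 5.** Suppose an algorithm with $m$ calls and state dimension $N$ is $\theta$-damped on $\mathcal N_\kappa$, where $\theta<\pi/2$. Then
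$$\delta\le3N^2\left(256^m\sec^2\theta\right)^N\kappa^{-2}.$$

**Proof.** Assume $\delta>0$ and write
$$\det(sI+G_\beta)=\sum_{j=0}^Ne_j(\beta)s^{N-j}.$$
By Lemma 3, each $e_j$ is a real polynomial of degree at most $2m$. For $\beta\in E$ the eigenvalues have positive real parts, so every $e_j$ is positive on $E$. On $E$ we also have
$$e_1\le2N,\qquad \frac{e_N}{e_{N-1}}\ge\frac\delta N,\qquad \frac{e_{j+1}}{e_j}\le\sec^2\theta\,\frac{e_j}{e_{j-1}}\quad(1\le j<N).\tag{6}$$
The first two bounds hold because $e_1$ is the sum of the eigenvalues and $e_{N-1}/e_N$ is the sum of their reciprocals. The third is Proposition 10.

For $0<t\le\ell$, define the geometric means
$$\bar e_j(t)=\exp\left(\frac1\pi\int_0^\pi\log e_j(t\cos\phi)\,d\phi\right),\qquad R_j(t)=\frac{\bar e_j(t)}{\bar e_{j-1}(t)}.$$
These means inherit (6). By Jensen's formula, the corresponding mean of $|\beta-b|$ is $\frac12\max_\pm|b\pm\sqrt{b^2-t^2}|$. This is within a factor $2$ of $\max(t,|b|)$. Hence $\bar e_j(t)$ is within a factor $4^m$ of
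$$L_j(t)=|c_j|\prod_{e_j(b)=0}\max(t,|b|),$$
where $c_j$ is the leading coefficient of $e_j$ and roots are counted with multiplicity.

Set $t_0=\ell$, and let $t_j>0$ be the minimum of $t_{j-1}$ and the moduli of the roots of $e_j$. Then $L_{j-1}$ is constant on $(0,t_{j-1}]$. By (1), $t_N\le\mu$.

If $t_j<t_{j-1}$, then $e_j$ has a root of modulus $t_j<\ell$. This root is not real, because $e_j>0$ on $E$, so its conjugate is a second root. Consequently
$$L_j(t_j)\le(t_j/t_{j-1})^2L_j(t_{j-1}).$$
The same inequality is trivial if $t_j=t_{j-1}$. It follows that
$$R_j(t_j)\le256^m(t_j/t_{j-1})^2R_j(t_{j-1}).$$
Alternating this with $R_j\le\sec^2\theta\,R_{j-1}$ gives
$$\frac\delta N\le R_N(t_N)\le\left(256^m\sec^2\theta\right)^N\frac{\mu^2}{\ell^2}\,R_1(t_0).$$
The result follows from $R_1\le2N$ and $\ell^2\ge3/4$. ∎

For fixed $m$ and $\theta$, a gap of $\kappa^{-2+\epsilon}$ therefore requires $N=\Omega(\epsilon\log\kappa)$. In particular, suppose consensus optimization, the symplectic gradient adjustment or LSS is tuned to keep its eigenvalues within a fixed angle $\theta<\pi/2$. Its gap is then $O(\kappa^{-2})$, already in the plane.

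## 4 Memoryless selection of Nash equilibria

The bounds so far do not use the Nash-only property, and Hamiltonian descent attains gap $\kappa^{-2}$ without memory. We now show that rejecting non-Nash points costs a damped memoryless algorithm one more power of $\kappa$.

**Theorem 6.** Suppose a memoryless algorithm with $m$ calls is Nash-only and $\theta$-damped on $\mathcal N$, where $\theta<\pi/2$.

1. In every dimension, its gap satisfies $\delta(\kappa)=O(\kappa^{-3})$ as $\kappa\to\infty$.
2. If $d_x=d_y=1$, then $\delta(\kappa)\le C(m,\theta)\kappa^{-3}$ for all $\kappa\ge2$. Thus tuning the algorithm to $\kappa$ does not help.

Conversely, in every dimension, $h=J^TS\omega$ is memoryless, Nash-only and $0$-damped on $\mathcal N$. It uses four calls and has $\delta=\kappa^{-3}$.

**Proof.** By Lemma 3, $G(J)=M(J)J$ with $M$ square. We first show that
$$t^{2d}\ \text{ divides the polynomial }\ \det G(tI).\tag{7}$$

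Since $G(0)=0$, there is $\epsilon\in(0,1)$ such that all eigenvalues of $G(J)$ have modulus below $2\cos\theta$ whenever $\|J\|<\epsilon$. Take such a game with $S$ positive semidefinite and singular. It is a limit of games in $\mathcal N$, so the eigenvalues of $G(J)$ lie in $\Sigma_\theta$. Each nonzero eigenvalue then satisfies
$$|1-\nu|^2\le1-|\nu|(2\cos\theta-|\nu|)<1.$$
The origin is not a DNE, so it is not linearly stable. Hence $\det G(J)=0$.

Now take $\Lambda=\operatorname{diag}(s_1,\dots,s_d)$, with $s_i=0$ and the other entries small and positive. Add a small antisymmetric coupling $\beta\ne0$ between coordinate $i$ and a coordinate $j$ of the other player. The resulting game has $S=\Lambda$ and
$$\det J=\beta^2\prod_{l\ne i,j}s_l\ne0.$$
So $\det M(J)=0$, and letting $\beta\to0$ gives $\det M(\Lambda)=0$. The polynomial $\det M(\Lambda)$ thus vanishes on a relatively open part of every hyperplane $s_i=0$. It is therefore divisible by $s_1\cdots s_d$. As $\det G(tI)=t^d\det M(tI)$, this proves (7).

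The eigenvalues of $G(tI)$ are nonzero for $0<t\le1$ and tend to zero with $t$. They have Puiseux expansions
$$\nu_j(t)=c_jt^{a_j}(1+o(1)),\qquad c_j\ne0,\quad a_j\in\mathbb Q_{>0}.$$
By (7), $\sum_ja_j\ge2d$. Damping for $t>0$ gives $c_j\in\Sigma_\theta$.

Continuation around $t=0$ permutes the eigenvalues. Hence $c_je^{2\pi ina_j}$ lies in $\Sigma_\theta$ for every integer $n$. If $a_j$ were not an integer, these numbers would sum to zero over a period, although each has positive real part. So every $a_j$ is an integer.

Suppose all $a_j\le2$. Then all of them equal $2$. For small $t>0$, the eigenvalues of $G(-tI)$ are then $c_jt^2(1+o(1))$, with $\operatorname{Re}c_j>0$. The origin is thus linearly stable in the game $-tI$, where it is not a DNE. This contradiction shows that some $a_j\ge3$. Since $\mu I\in\mathcal N_\kappa$, we obtain $\delta\le|\nu_j(\mu)|=O(\mu^3)$. The uniform bound in the plane is proved in Appendix A.

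For the converse, the calls are $\omega$, $J\omega$, $J^T\omega$ and $J^T(S\omega)$. The matrix $G(J)=J^TSJ$ is symmetric and has norm at most one. It is positive definite exactly when $S\succ0$. On $\mathcal N_\kappa$ it satisfies $G(J)\succeq\mu J^TJ\succeq\mu^3I$, with equality at $J=\mu I$. ∎

The second player is essential here. For minimization, gradient descent is memoryless, has real spectrum, rejects strict saddles, and has gap $1/\kappa$. In a game, the coupling lets $S$ become singular while $J$ stays invertible, and this forces the extra factor $t^d$ in (7).

## 5 A many-timescale algorithm

We now match Theorems 4 and 5 with an algorithm that is also Nash-only. The construction applies to nonquadratic games.

**Assumption 2 (Smoothness).** $f\in C^3(\mathbb R^d,\mathbb R)$ and $\|J(z)\|\le1$ for all $z$.

Fix $\theta\in[0,\pi/2)$, an integer $1\le k\le\kappa$, and $\epsilon\in(0,1]$. Put
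$$\sigma=\frac{k}{2\kappa},\qquad \eta=\frac{\theta}{\pi-\theta+\epsilon},\qquad \tau=\sigma^{2/(1+\eta)},\qquad \gamma=\frac{\cos\theta}{3}.$$
Note that $\eta<1$, $\tau\le\sigma\le1/2$, and $2/(1+\eta)=2-2\theta/(\pi+\epsilon)$.

If $\theta=0$, let $p=0$. Otherwise let
$$p=\left\lceil\frac{\log(1/\tau)}{\epsilon\theta}\right\rceil,\qquad \Delta=\frac{\log(1/\tau)}p,\qquad b_j=e^{-(j-1)\Delta},\qquad a_j=e^{-\eta\Delta}b_j\quad(1\le j\le p).$$
The intervals $[a_j,b_j]$ are disjoint subsets of $[\tau,1]$, and $\prod_ja_j/b_j=\tau^\eta$.

With $P$ as in (5), define
$$q(\lambda)=\lambda\tilde q(\lambda)=\frac{P(0)-P(\lambda)}{P(0)+1},\qquad \tilde S=I-(I-S)^k.$$
For $k=1$ these reduce to $\tilde q=1$ and $\tilde S=S$.

The state consists of $z$, momentum vectors $u_1,\dots,u_p\in\mathbb R^d$, and a probe $v\in\mathbb C^d$, stored as two real vectors. Let $c(v)=\|v\|^2/(1+\|v\|^2)$.

> **Algorithm 1.** With $\omega$, $J$ and $\tilde S$ evaluated at $z$, compute
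> $$g_0=\tilde q(J^TJ)J^T\omega+\operatorname{Re}v,\qquad g_j=g_{j-1}+(b_j-a_j)u_j\quad(1\le j\le p).$$
> Then update simultaneously
> $$z\leftarrow z-\gamma g_p,\qquad u_j\leftarrow u_j-\gamma(a_ju_j-g_{j-1}),\qquad v\leftarrow v-\gamma\left(\tilde Sv+i\,c(v)v\right).$$

Computing $g_0$ takes $2k$ calls and computing $\tilde Sv$ takes $4k$. Assumption 1 holds. The probe grows when either player has a direction of unfavorable curvature. Its rotation term has zero derivative at $v=0$ and prevents the probe from resting anywhere else.

**Theorem 7.** Under Assumption 2, Algorithm 1 has the following properties.

1. Its linearly stable fixed points are exactly the states with $z$ a DNE and $u_1=\dots=u_p=v=0$.
2. At each of these, all eigenvalues of $Dh$ lie in $\Sigma_\theta$.
3. If moreover $S(z)\succeq I/\kappa$, then
$$\rho(I-Dh)\le1-\frac{\cos^2\theta}{18}\left(\frac{k}{2\kappa}\right)^{2-2\theta/(\pi+\epsilon)}.$$

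**Proof.** *The polynomials.* On $(0,1]$ we have $-1\le P<P(0)$, and $P'(0)<0$. So $0<q\le1$ on $(0,1]$ and $\tilde q>0$ on $[0,1]$. On $[\mu^2,1]$,
$$q\ge\frac{P(0)-1}{P(0)+1}=\tanh^2(k\operatorname{artanh}\mu)\ge\tanh^2(k\mu)\ge\sigma^2.$$
If $S$ has a nonpositive eigenvalue, so does $\tilde S$. If $S\succ0$, then $0\prec\tilde S\preceq I$. If $S\succeq\mu I$, then $\tilde S\succeq(1-e^{-k\mu})I\succeq\sigma I$.

*Fixed points.* At a fixed point, $\tilde Sv+i\,c(v)v=0$. Multiplying by $v^*$ and taking imaginary parts gives $v=0$. Next, $u_j=g_{j-1}/a_j$, so $g_j=(b_j/a_j)g_{j-1}$. Since $g_p=0$, every $g_j$ and $u_j$ vanishes. As $\tilde q(J^TJ)\succ0$, the fixed points are exactly the states with zero auxiliary variables and $J^T\omega=0$.

At such a point $Dh$ is block triangular, and its probe block is $\gamma\tilde S$. Linear stability therefore requires $S\succ0$. Then $J$ is invertible, so $\omega=0$ and $z$ is a DNE.

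*Linearization at a DNE.* The derivative of $g_0$ in $z$ is $q(J^TJ)$. Diagonalizing this symmetric matrix splits the $(z,u)$ block into systems of size $p+1$, one for each of its eigenvalues $\lambda\in(0,1]$. Eliminating the $u_j$ shows that the eigenvalues of such a system are $\nu=-\gamma s$, where
$$s\prod_{j=1}^p(s+a_j)+\lambda\prod_{j=1}^p(s+b_j)=0.\tag{8}$$

*Angles of the roots.* If $\theta=0$, then $s=-\lambda$. Let $\theta>0$. Equation (8) has no root $s\ge0$. By conjugate symmetry, it suffices to exclude roots $s=e^{r+i\phi}$ with $0<\phi<\pi-\theta$. Put $\psi(t)=\arg(1+e^{t+i\phi})$. Its derivative
$$\psi'(t)=\frac{\sin\phi}{2(\cosh t+\cos\phi)}$$
is positive and unimodal, with integral $\phi$ and maximum $\frac12\tan(\phi/2)\le1/\theta$. Comparing the sum with the integral on each side of the maximum gives, for every $t$,
$$\Delta\sum_{j\in\mathbb Z}\psi'(t+j\Delta)\le\phi+\Delta/\theta\le\phi+\epsilon.$$
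An argument of $s\prod_j(s+a_j)/(s+b_j)$ is therefore
$$\phi+\int_0^{\eta\Delta}\sum_{j=1}^p\psi'\big(r+(j-1)\Delta+t\big)\,dt\ \le\ \phi+\eta(\phi+\epsilon)\ <\ \pi.$$
This argument is also positive, so the product cannot equal $-\lambda$. Hence $\nu\in\Sigma_\theta\setminus\{0\}$.

*Sizes of the roots.* A root with $|s|\ge3$ would satisfy
$$|s|=\lambda\prod_j\left|1+\frac{b_j-a_j}{s+a_j}\right|\le\exp\Big(\frac12\sum_j(b_j-a_j)\Big)\le e^{1/2},$$
which is impossible.

Now suppose $S\succeq\mu I$, so that $\lambda\ge\sigma^2=\tau^{1+\eta}$. We have $\sum_j(1/a_j-1/b_j)\le1/\tau$. A root with $|s|\le\tau/3$ would therefore satisfy
$$\lambda=|s|\,\tau^\eta\prod_j\left|1+\frac{s(1/a_j-1/b_j)}{1+s/b_j}\right|\le\frac{e^{1/2}}3\,\tau^{1+\eta},$$
which is also impossible.

*Conclusion.* At every DNE, all eigenvalues, including those of the probe block, lie in $\Sigma_\theta$ and satisfy $0<|\nu|\le\cos\theta$. Hence
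$$|1-\nu|\le\sqrt{1-|\nu|\cos\theta}\le1-\tfrac12|\nu|\cos\theta<1.$$
This completes the first two claims. If $S\succeq\mu I$, then every eigenvalue has $|\nu|\ge\gamma\tau/3$, which gives the third. ∎

Taking $\epsilon=1/\log(2\kappa)$ gives
$$\delta\ge\frac{\cos^2\theta}{100}\left(\frac k\kappa\right)^{2-2\theta/\pi}$$
with $O_\theta(\log^2\kappa)$ stored vectors. With $k=\lfloor m/6\rfloor$, this matches (2) for all $6\le m\le\kappa$, up to a factor depending only on $\theta$. A small constant $\epsilon$ gives any exponent strictly between $2-2\theta/\pi$ and $2$ with $O(\log\kappa)$ vectors. By Theorem 5, this order of memory is optimal for fixed $m$ and $d$.

For $\theta=0$ and $k=1$, the algorithm needs no knowledge of $\kappa$:
$$z\leftarrow z-\tfrac13\left(J^T\omega+\operatorname{Re}v\right),\qquad v\leftarrow v-\tfrac13\left(Sv+i\,c(v)v\right).$$
Its gap is $\kappa^{-2}/3$. Its spectrum is real at every fixed point, since $J^T\omega$ is the gradient of $\frac12\|\omega\|^2$. It thus has both spectral properties that Mazumdar et al. prove for their limiting equation. It needs no inverse or timescale separation. It also needs neither their eigenvector assumption nor the assumption of Gupta et al. (2024) that $\omega$ avoids the kernel of $J^T$.

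### 5.1 Long-term behavior of the strategies

At a non-Nash point, the instability originates in the probe. The next proposition shows that the strategies cannot settle while the probe keeps moving.

**Proposition 8.** Under Assumption 2, if the strategies $z_n$ of Algorithm 1 converge, then the whole state converges to a fixed point.

**Proof.** Let $z_n\to z_\infty$. Then $g_p\to0$. The update of $u_j$ can be written as $u_j\leftarrow(1-\gamma b_j)u_j+\gamma g_j$. Hence $g_j\to0$ implies $u_j\to0$ and $g_{j-1}\to0$. By induction $g_0\to0$, so $\operatorname{Re}v_n$ has a limit $a$.

The real part of the probe update now gives $c(v_n)\operatorname{Im}v_n\to\tilde S(z_\infty)a$. Thus $\operatorname{Im}v_n$ is bounded, and each of its limit points $b$ solves $c(a+ib)\,b=\tilde S(z_\infty)a$. The map $b\mapsto c(a+ib)\,b$ preserves directions, and the norm of its value increases strictly with $\|b\|$. It is therefore injective, so $v_n$ converges. The limiting state is fixed by continuity. ∎

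In particular, if $S(z_\infty)$ has a negative eigenvalue, the trajectory must lie in the stable set of a linearly unstable fixed point.

## 6 A 2-D example

The obstruction can be seen directly for LSS. Take $d=2$, the games $f_\beta$, and constant step sizes $\gamma_1,\gamma_2>0$. The linearized update field of LSS is
$$\left(\tfrac{\gamma_1}2(Jz+J^Tv),\ \ \gamma_2J^TJ(v-z)\right).$$
On the eigenspace of $J$ for $\zeta=\mu+i\beta$, it has the matrix
$$\begin{bmatrix}\gamma_1\zeta/2&\gamma_1\bar\zeta/2\\-\gamma_2|\zeta|^2&\gamma_2|\zeta|^2\end{bmatrix},\qquad \operatorname{tr}=\frac{\gamma_1\zeta}2+\gamma_2|\zeta|^2,\qquad\det=\gamma_1\gamma_2|\zeta|^2\mu.$$
For $\beta\ne0$ the trace is not real, so no finite ratio of timescales gives a real spectrum.

Now ask only for stability and $\theta$-damping, with $\theta<\pi/2$ fixed and $\kappa$ large. Stability at $\beta=\ell$ requires $\gamma_2\le4$. The trace must lie in $\Sigma_\theta$, and at $\beta=(1+\tan\theta)\mu$ this forces $\gamma_1=O(\mu)$. The smaller eigenvalue then has modulus at most
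$$\frac{2|\det|}{|\operatorname{tr}|}\le2\gamma_1\mu=O(\kappa^{-2}).$$
The timescale separation that damps LSS thus costs a factor of order at least $\kappa$ relative to its limiting equation. Theorem 5 shows that every other implementation with bounded memory and a bounded number of calls pays this factor too.

## 7 Discussion

We have determined the optimal order of the local rate of stationary algorithms under a constraint on oscillation. Removing oscillation squares the dependence on the condition number. Rejecting non-Nash points then costs a further factor of $\kappa$ without memory, and only a constant factor with two auxiliary vectors. Tolerating a fixed angle recovers part of the loss, provided the memory grows logarithmically.

The results concern worst-case linearized rates. They do not exclude gains from damping on particular games, and they do not address limit cycles away from equilibria. Algorithm 1 can have fixed points that are not critical points of the game, although none is linearly stable. Time-varying algorithms, and those that retain a game-dependent preconditioner at equilibrium, lie outside our model.

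Two quantitative questions remain. The memory needed to match (2) up to a constant lies between $\log\kappa$ and $\log^2\kappa$ when $0<\theta<\pi/2$. Also, we have proved that the constant in the cubic bound is uniform over algorithms only in the plane.

## Appendix A. The uniform cubic bound in the plane

We prove the second claim of Theorem 6. Throughout, $\lesssim$ hides constants depending only on $m$ and $\theta$.

Let $A(t)=\operatorname{tr}G(tI)$ and $B(t)=\det G(tI)$. Both have degree at most $2m$. We have $A(0)=0$, and $t^4$ divides $B$ by (7). Stability and damping give
$$0<A\le4,\qquad 0<B\le\tfrac14\sec^2\theta\,A^2\qquad\text{on }(0,1].\tag{9}$$
Since $A/B$ is the sum of the reciprocals of the eigenvalues, we also have $\delta A\le2B$ on $[\mu,1]$.

For a polynomial $Q(t)=\sum_nQ_nt^n$, put $\|Q\|_r=\max_n|Q_n|r^n$. In degree at most $2m$, rescaling and equivalence of norms show that this is comparable to $\max_{[r/2,r]}|Q|$, uniformly in $r$. Hence
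$$\|A\|_1\lesssim1,\qquad \|B\|_r\lesssim\|A\|_r^2\quad(0<r\le1),\qquad \delta\|A\|_{2\mu}\lesssim\|B\|_{2\mu}.$$
It therefore suffices to prove that
$$F(r):=\frac{\|B\|_r}{r^3\|A\|_r}\lesssim1\qquad(0<r\le1).$$

Let $i(r)\ge1$ and $j(r)\ge4$ be the largest indices attaining the maxima in $\|A\|_r$ and $\|B\|_r$. Both are nondecreasing in $r$. If $r=1$ or $i(r)\ge3$, then
$$F(r)\lesssim\|A\|_r/r^3\le\|A\|_1\lesssim1.$$
The remaining values of $r$ form an initial interval on which $i(r)\le2$. The function $\log F$ is continuous and piecewise linear in $\log r$, with slope $j-i-3$. On the initial interval this slope is nonnegative, except on the subinterval $\mathcal I$ where $(i,j)=(2,4)$, and there it equals $-1$. So it is enough to bound the ratio of the endpoints of $\mathcal I$.

Suppose $[\epsilon r,r/\epsilon]\subset\mathcal I$ for some $r>0$ and $\epsilon\le1/(6m)$. Then $r\le\epsilon$. At $t=\pm r$, every other term of $A$ is at most $\epsilon$ times its quadratic term in modulus. Likewise, every other term of $B$ is at most $\epsilon$ times its quartic term. Thus $A(-r)/A(r)$ and $B(-r)/B(r)$ lie in $[1/2,2]$, and $A(r)\lesssim r^2\le\epsilon^2$. With (9), this gives
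$$0<A(-r)\lesssim\epsilon^2,\qquad 0<B(-r)\lesssim A(-r)^2.$$
If $\epsilon\le\epsilon_0(m,\theta)$, we obtain $0<B(-r)<A(-r)<1$.

If the eigenvalues of $G(-rI)$ are real, they then lie in $(0,1)$. Otherwise they satisfy $|1-\nu|^2=1-A(-r)+B(-r)<1$. In both cases the origin is linearly stable in the game $-rI$, contradicting the Nash-only property. The ratio of the endpoints of $\mathcal I$ is therefore at most $\epsilon_0^{-2}$. ∎

## Appendix B. Useful propositions

The following facts are standard; see Ransford (1995, Chapters 2–4).

**Proposition 9.**

1. Finite maxima of subharmonic functions are subharmonic, as is the composition of a subharmonic function with a holomorphic map.
2. A continuous function that is subharmonic outside a finite set is subharmonic.
3. Replacing a continuous subharmonic function inside a disc by the Poisson integral of its boundary values gives a continuous subharmonic function.
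4. Let $E$ be a nondegenerate segment. If a function is subharmonic and bounded above on $\mathbb C\setminus E$, and has upper limit at most zero at every point of $E$, then it is nonpositive.
5. The Green function of the complement of $[a-r,a+r]$ is
$$g(\nu)=\log\max_\pm\frac{\left|\nu-a\pm\sqrt{(\nu-a)^2-r^2}\right|}{r}.$$
It is continuous, nonnegative and subharmonic on $\mathbb C$. It vanishes on the segment, is harmonic off it, and equals $\log|\nu|+O(1)$ at infinity.

The last proposition is a sector form of Newton's inequalities, of the kind studied by Monov (2005). We include its proof.

**Proposition 10.** Suppose the real monic polynomial $\sum_{j=0}^Ne_js^{N-j}$ has all its roots in $-\Sigma_\theta\setminus\{0\}$, where $\theta<\pi/2$. Then every $e_j$ is positive, and $e_j^2\ge\cos^2\theta\,e_{j-1}e_{j+1}$ for $1\le j<N$.

**Proof.** The real linear and quadratic factors have positive coefficients, so $e_j>0$. The set $-\Sigma_\theta\setminus\{0\}$ is convex and invariant under $s\mapsto1/s$. Differentiation keeps the roots in this set by the Gauss–Lucas theorem, and so does reversing the coefficients.

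Put $\hat e_j=e_j/\binom Nj$. Differentiate $N-j-1$ times, reverse the coefficients, and differentiate $j-1$ more times. The result is a positive multiple of
$$\hat e_{j+1}s^2+2\hat e_js+\hat e_{j-1}.$$
Its roots are real, or are conjugate and within angle $\theta$ of the negative real axis. In both cases $\hat e_j^2\ge\cos^2\theta\,\hat e_{j-1}\hat e_{j+1}$. Log-concavity of the binomial coefficients completes the proof. ∎
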